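# A short proof of lossless convexification for optimal control problems with semi-continuous inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, elementary proof of the lossless convexification theorem of Malyuta, Szmuk and Açıkmeşe. The theorem concerns linear systems in which at most $K$ of $M$ inputs are active at once, each confined to a polyhedral cone and bounded in norm from above and below. It states that a convex relaxation solves this mixed-integer problem exactly. The original proof combines a nonsmooth maximum principle with a Lagrange dual in four families of multipliers. We replace these by a separating hyperplane and a transfer of magnitude from one input to another. The new proof needs no rank or non-overlap assumption on the cones. It also rules out the degeneracy on fat Cantor sets that the original proof had to assume away.

## 1 Introduction

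We give a new proof that a convex relaxation is exact for a class of optimal control problems whose input norms have the following on/off structure.

**Definition 1.** A real variable is *semi-continuous* if it is restricted to $\{0\}\cup[\rho_1,\rho_2]$, where $0<\rho_1\le\rho_2$.

Lossless convexification began with a single input whose norm is bounded from below [3, 4]. Malyuta, Szmuk and Açıkmeşe [1, Theorem 1] extended it to several inputs with semi-continuous norms. Their proof invokes a nonsmooth, free-time maximum principle and dualizes the pointwise maximization. Eliminating the multipliers then leaves a linear program in certain input *gains*. As they point out [1, Section 7], the proof assumes that degeneracies do not occur on nowhere dense sets of positive measure. The sequel [2] treats a larger problem class, including overlapping cones, by the same method.

A second approach, due to Harris [5], obtains exactness from normality, meaning that the Hamiltonian has a unique maximizer at almost every time. See [6, 7] for accounts of it and [8] for related general conditions. To obtain the theorem of [1] this way, one would still have to derive normality from its hypotheses, which allow gains to vanish or to be tied on whole intervals. Ikeda, Sakurama and Kashima [9] treat scalar inputs under a cardinality constraint by ranking switching functions. They also rely on the maximum principle, and their hypotheses exclude such ties.

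Our contribution is a self-contained proof of the theorem of [1] in three short lemmas. It uses no Hamiltonian, abnormal multiplier, transversality equation or dual function. The tools are classical. Lemma 1 adapts the reachable-set argument of linear time-optimal control [10, 11]. It reads the transversality hypothesis as saying that the terminal cost can still be lowered on the terminal set, as Luo, Echigo and Açıkmeşe do in discrete time [12, Lemma 12]. Lemma 2 applies the usual analyticity argument face by face, which closes the gap noted in [1]. Lemma 3 reaches the linear program of [1] in one chain of inequalities and then applies the exchange argument for the fractional knapsack problem [13].

Sections 2 and 3 state the problem, its relaxation and the theorem. Section 4 derives the one necessary condition that we need, and Section 5 proves the theorem. Section 6 gives an example showing that two conventions left implicit in [1] are necessary. Sections 7 and 8 discuss extensions and conclude.

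*Notation*: $\|\cdot\|$ is the Euclidean norm. Intervals have positive length. Inputs are measurable, and pointwise constraints are required almost everywhere (a.e.). Gradients are rows, taken jointly in $(t,x)$.

## 2 Problem Statement

Fix integers $1\le K\le M$ and bounds $0<\rho_1\le\rho_2$. The state is $x(t)\in\mathbb R^n$, and the input is $u=(u_1,\dots,u_M)$ with $u_i(t)\in\mathbb R^d$. The $i$-th input has the pointing cone
$$\mathcal U_i=\{v\in\mathbb R^d: C_iv\le0\},$$
whose normal cone at the origin is $\mathcal N_i=\{y: y^{\mathsf T}v\le 0\text{ for all }v\in\mathcal U_i\}$.

**Problem $\mathcal O$.** Minimize $m(t_f,x(t_f))$ over $t_f>0$, $u$ and $\gamma$, subject to
$$\dot x=Ax+B\sum_i u_i+w,\qquad x(0)=x_0,\qquad b(t_f,x(t_f))=0,\tag{1}$$
and
$$u_i\in\mathcal U_i,\qquad \gamma_i\rho_1\le\|u_i\|\le\gamma_i\rho_2,\qquad \gamma_i\in\{0,1\},\qquad \sum_i\gamma_i\le K.$$

Here $w$ is a constant vector and $b$ is vector-valued. A fixed final time is imposed through $b$. Let $\mathcal T=\{b=0\}\subseteq\mathbb R\times\mathbb R^n$, and let $z=(t_f,x(t_f))$ be the terminal point of the solution under consideration.

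**Assumption 1.** The functions $m$ and $b$ are differentiable at $z$, and $\nabla m(z)\ne0$.

**Assumption 2.** The Lagrange multiplier rule is valid at $z$: if $z$ is a local minimizer of $m$ on $\mathcal T$, then $\nabla m(z)^{\mathsf T}\in\operatorname{range}\nabla b(z)^{\mathsf T}$.

Both assumptions are used in [1]. The second holds if $b$ is affine, or is $C^1$ with $\nabla b(z)$ of full row rank. More generally, it holds whenever the normal cone to $\mathcal T$ at $z$ lies in $\operatorname{range}\nabla b(z)^{\mathsf T}$. This inclusion is what [1] uses to pass from its equation (12) to its equation (14). Section 6 shows that the theorem is false without Assumption 2.

## 3 Lossless Convexification

This section states the relaxation, the four conditions and the theorem of [1].

**Problem $\mathcal R$.** Minimize $m(t_f,x(t_f))$ over $t_f>0$, $u$, $\gamma$ and $\sigma$, subject to (1) and
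$$u_i\in\mathcal U_i,\qquad \|u_i\|\le\sigma_i,\qquad \gamma_i\rho_1\le\sigma_i\le\gamma_i\rho_2,\qquad 0\le\gamma_i\le1,\qquad \sum_i\gamma_i\le K.$$

These constraints force $u(t)$ into the compact convex set
$$\mathcal V=\Big\{(v_1,\dots,v_M):\ v_i\in\mathcal U_i,\ \ \|v_i\|\le\rho_2,\ \ \sum_i\|v_i\|\le K\rho_2\Big\}.$$
Conversely, any $\mathcal V$-valued input satisfies them with
$$\sigma_i=\|u_i\|,\qquad\gamma_i=\|u_i\|/\rho_2.\tag{2}$$
Problem $\mathcal R$ therefore amounts to minimizing the cost subject to (1) and $u(t)\in\mathcal V$.

A *primer vector* is an output $y$ of the adjoint system
$$\dot\lambda=-A^{\mathsf T}\lambda,\qquad y=B^{\mathsf T}\lambda.\tag{3}$$
The *gain* $\Gamma_i(t)$ is the norm of the Euclidean projection of $y(t)$ onto $\mathcal U_i$. In the following conditions, times range over $[0,t_f]$.

**Condition 1.** System (3) is observable.

**Condition 2.** For each $i$, one of the following holds:

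- (a) $\Gamma_i(t)\ne0$ for almost every $t$ at which $y(t)\notin\operatorname{int}\mathcal N_i$;
- (b) on every interval on which $\Gamma_i=0$, at least $K$ other gains are positive.

**Condition 3.** For each pair $i\ne j$, one of the following holds:

- (a) $\Gamma_i(t)\ne\Gamma_j(t)$ for almost every $t$ at which $y(t)\notin\operatorname{int}\mathcal N_i$;
- (b) on every interval on which $\Gamma_i=\Gamma_j$, at least $K$ gains are larger than $\Gamma_i$ or at least $M-K$ gains are smaller.

**Condition 4.** $\operatorname{range}\nabla b(z)^{\mathsf T}\cap\operatorname{cone}\nabla m(z)^{\mathsf T}=\{0\}$.

**Theorem 1.** *Let $(t_f,x,u)$ come from any solution of Problem $\mathcal R$, and let Conditions 1–4 hold. Then for a.e. $t\in[0,t_f]$, every $\|u_i(t)\|$ equals $0$ or $\rho_2$, and at most $K$ inputs are nonzero. With $\gamma$ given by (2), this solution is globally optimal for Problem $\mathcal O$.*

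### 3.1 Discussion of the Conditions and the Statement

Conditions 2 and 3 are required of every primer vector $y\not\equiv0$, which is what the tests in [1, Section 3.1] check. The proof uses them for only one primer vector satisfying (4) below. It therefore also covers the reading in which they are imposed only along the adjoint trajectory given by the maximum principle. Allowing the choice between (a) and (b) to depend on the indices only weakens the hypotheses.

Formula (2) leaves the inputs, the trajectory and the cost unchanged. Under the theorem, it can alter $\gamma_i$ only where $u_i=0$ and fewer than $K$ inputs are active. Problem $\mathcal R$ does not determine $\gamma_i$ there, so some such convention is unavoidable (see Section 6).

The remaining assumptions of [1] are not needed. These are disjoint cone interiors, full row rank of the $C_i$, $\rho_1<\rho_2$, and convexity of $m$ and $b$.

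## 4 Elementary Maximum Principle

This section obtains a pointwise maximum condition from the fact that a convex subset of $\mathbb R^n$, closed or not, can be weakly separated from any point outside it.

**Lemma 1.** *Let $(t_f,x,u)$ solve Problem $\mathcal R$, and let Conditions 1 and 4 hold. Then there is a primer vector $y\not\equiv0$ such that*
$$u(t)\in\operatorname*{argmax}_{v\in\mathcal V}\ \sum_i y(t)^{\mathsf T}v_i\qquad\text{for a.e. }t\in[0,t_f].\tag{4}$$

**Proof.** For a measurable $v:[0,\infty)\to\mathcal V$, let $x_v$ be the resulting trajectory from $x_0$. The states $x_v(s)$ reachable at a given time $s$ form a convex set, since $\mathcal V$ is convex and $x_v$ is affine in $v$.

By Condition 4 and Assumptions 1 and 2, $z$ is not a local minimizer of $m$ on $\mathcal T$. Choose points $(t_k,\xi_k)\to z$ in $\mathcal T$ with $t_k>0$ and strictly lower cost. By optimality, $\xi_k$ is not reachable at time $t_k$. Hence there is a unit vector $\eta_k$ with
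$$\eta_k^{\mathsf T}\big(x_v(t_k)-\xi_k\big)\le0\qquad\text{for all }v.$$
Along a subsequence, $\eta_k$ tends to a unit vector $\eta$. The primer vector $y(t)=B^{\mathsf T}e^{A^{\mathsf T}(t_f-t)}\eta$ is not identically zero, by Condition 1. Passing to the limit for each fixed $v$ and using variation of constants gives
$$0\ge\eta^{\mathsf T}\big(x_v(t_f)-x(t_f)\big)=\int_0^{t_f}\sum_i y(t)^{\mathsf T}\big(v_i(t)-u_i(t)\big)\,dt.$$

Fix $a\in\mathcal V$. Take $v=a$ on the set of times where $\sum_i y^{\mathsf T}(a_i-u_i)>0$, take $v=u$ on the rest of $[0,t_f]$, and take $v=0$ afterwards. The inequality shows that this set is null. Letting $a$ run through a countable dense subset of $\mathcal V$ gives (4). ∎

## 5 Lossless Convexification Proof

Two steps remain. First, ties between gains persist on intervals, so Conditions 2 and 3 can be applied at single instants. Second, at such an instant, an input norm strictly between $0$ and $\rho_2$ would produce a tie that these conditions forbid.

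**Lemma 2.** *Let the primer vector $y$ satisfy Conditions 2 and 3. Then at almost every $t\in[0,t_f]$, the following hold for each $i$ with $y(t)\notin\operatorname{int}\mathcal N_i$:*

- *(Z) if $\Gamma_i=0$, then at least $K$ gains are larger than $\Gamma_i$;*
- *(T) if $\Gamma_i=\Gamma_j$ for some $j\ne i$, then at least $K$ gains are larger than $\Gamma_i$ or at least $M-K$ are smaller.*

**Proof.** Let $p$ be the projection of $y(t)$ onto $\mathcal U_i$, and let $L$ be the common kernel of the rows of $C_i$ that vanish at $p$. All points of $L$ near $p$ lie in $\mathcal U_i$. Hence $p=P_Ly(t)$, where $P_L$ is the orthogonal projector onto $L$. Only finitely many subspaces $L$ can occur. The functions $\|P_Ly(\cdot)\|^2$, together with $0$, thus form a finite set $\mathcal F$ of real analytic functions on $\mathbb R$ whose graphs cover the graph of every $\Gamma_i^2$.

Two distinct members of $\mathcal F$ agree at only finitely many points of $[0,t_f]$. Removing all such points splits $(0,t_f)$ into finitely many open intervals, on each of which the members of $\mathcal F$ are strictly ordered. Each $\Gamma_i^2$ is continuous, because projection onto a closed convex set is continuous. It therefore coincides with a single member of $\mathcal F$ on each of these intervals. So an equality $\Gamma_i=0$ or $\Gamma_i=\Gamma_j$ that holds at one point of such an interval holds throughout it.

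Case (b) of Condition 2 or 3 now gives (Z) or (T), respectively, at all but finitely many times. In case (a), the corresponding premise holds only on a null set. ∎

The next lemma concerns a single instant, so we omit $t$.

**Lemma 3.** *Let $u$ maximize $\sum_i y^{\mathsf T}v_i$ over $v\in\mathcal V$. If (Z) and (T) hold for each $i$ with $y\notin\operatorname{int}\mathcal N_i$, then every $r_i=\|u_i\|/\rho_2$ equals $0$ or $1$.*

**Proof.** The projection $p_i$ of $y$ onto the cone $\mathcal U_i$ satisfies $y-p_i\in\mathcal N_i$ and $(y-p_i)^{\mathsf T}p_i=0$. Hence $y^{\mathsf T}u_i\le p_i^{\mathsf T}u_i\le\Gamma_i\|u_i\|$. Also $y^{\mathsf T}e_i=\Gamma_i$, where $e_i=p_i/\|p_i\|$, or $e_i=0$ if $p_i=0$.

Let $\mathcal S=\{s\in[0,1]^M:\sum_is_i\le K\}$. Then $r\in\mathcal S$, and $(\rho_2s_ie_i)_i\in\mathcal V$ for every $s\in\mathcal S$. Therefore
$$\sum_i y^{\mathsf T}u_i\ \le\ \rho_2\sum_i\Gamma_ir_i\ \le\ \rho_2\max_{s\in\mathcal S}\sum_i\Gamma_is_i\ \le\ \sum_i y^{\mathsf T}u_i .$$
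Equality holds throughout. Thus $y^{\mathsf T}u_i=\Gamma_i\|u_i\|\ge0$ for each $i$, and $r$ maximizes $\sum_i\Gamma_is_i$ over $\mathcal S$.

Suppose that $0<r_i<1$ for some $i$. Then $(y+\varepsilon u_i)^{\mathsf T}u_i>0$ for all $\varepsilon>0$. So $y\notin\operatorname{int}\mathcal N_i$, and (Z) and (T) apply to $i$. Transferring a small amount between $r_i$ and another $r_k$ cannot increase the objective, so
$$\Gamma_k>\Gamma_i\ \Rightarrow\ r_k=1,\qquad\qquad \Gamma_k<\Gamma_i\ \Rightarrow\ r_k=0.\tag{5}$$

Since $r_i>0$ and $\sum_kr_k\le K$, (5) shows that *fewer than $K$ gains are larger than $\Gamma_i$*. By (Z), $\Gamma_i>0$. Hence $\sum_kr_k=K$, since otherwise raising $r_i$ would increase the objective.

As $K$ is an integer, some other $r_j$ is also fractional, and (5) gives $\Gamma_j=\Gamma_i$. Moreover, more than $K$ of the $r_k$ are positive, since they lie in $[0,1]$, sum to $K$, and include a fractional one. By (5), *fewer than $M-K$ gains are smaller than $\Gamma_i$*. The two counts contradict (T). ∎

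**Proof of Theorem 1.** Take $y$ from Lemma 1. By Lemmas 2 and 3, $\|u_i(t)\|\in\{0,\rho_2\}$ for all $i$ and a.e. $t$. The $\gamma_i$ in (2) are then binary with sum at most $K$, so $(t_f,u,\gamma)$ is feasible for Problem $\mathcal O$. Every feasible point of Problem $\mathcal O$ has a $\mathcal V$-valued input, so none has lower cost. ∎

## 6 Example

This section shows that neither convention (2) nor Assumption 2 can be omitted. Consider the scalar system $\dot x=u_1+u_2$, $x(0)=0$, with
$$M=K=2,\quad\rho_1=1,\quad\rho_2=2,\quad\mathcal U_1=[0,\infty),\quad\mathcal U_2=(-\infty,0],\quad m(t,x)=t.$$
Condition 1 and the three numbered assumptions of [1] hold. Every nonzero primer vector is constant. It gives one input a positive gain and lies in $\operatorname{int}\mathcal N_i$ for the other, so Conditions 2(a) and 3(a) hold.

First let $b(t,x)=x-2$. Condition 4 and Assumption 2 hold, and the optimum is $t_f=1$, $u_1=2$, $u_2=0$, in agreement with Theorem 1. However, $\gamma_2=\sigma_2=1/2$ is also optimal for Problem $\mathcal R$. The variable $\gamma_i$ of an idle input must therefore be reset as in (2).

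Next let $b(t,x)=(t-1)^2+x^2$, which is convex. Its gradient vanishes on $\mathcal T=\{(1,0)\}$, so Condition 4 holds while Assumption 2 fails. The input $u_1=1/2$, $u_2=-1/2$ is optimal for Problem $\mathcal R$ and violates the constraints of Problem $\mathcal O$ at every time.

## 7 Future Work

Polyhedrality of the cones and analyticity of the primer vector enter only in Lemma 2. Extending the proof to other cones or to time-varying dynamics is therefore mainly a matter of showing that ties persist. The running costs and state constraints of [2] are not treated here. A state cost adds a forcing term to the adjoint system, so the primer vector need no longer be analytic.

## 8 Conclusion

This paper proved the lossless convexification theorem of [1] from a separating hyperplane, the isolated zeros of analytic functions and an exchange between two inputs. The proof applies to every solution of the relaxed problem and needs no assumption about nowhere dense sets. It also explains Conditions 2 and 3: an intermediate input norm forces either a zero gain or a tie at the $K$-th largest gain, and these are the degeneracies that the two conditions exclude.
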